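# The Price of Hessian-Free Newton Steps in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods converge to a strict local minimax point at rates that ignore the condition number of one player or of both. In large problems, however, each Newton step is assembled from Hessian-vector products. We determine how many such products are needed. Let $\kappa_{\mathsf L}$ and $\kappa_{\mathsf F}$ be the condition numbers of the leader's total Hessian and the follower's Hessian. Let $M_x$ bound the total Hessian, and let $\nu$ bound the nonconvexity in the leader's variable. On quadratic problems, the dimension-free complexity is
$$\Theta\Big(\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}\;\log\big(2+\nu/M_x\big)\,\log(1/\epsilon)\Big).$$
We show that (**a**) both logarithms are necessary for every randomized algorithm, so the two condition numbers alone guarantee no rate; (**b**) an accelerated inexact Gradient-Descent-Newton method attains the bound, with the optimal leading constant as $\nu/M_x\to\infty$ and the exactly optimal rate on an open set of parameters; (**c**) even with exact linear solves, the order of the Complete Newton method can be as low as $\sqrt2$.

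## 1 Introduction

**Table 1.** Optimal number of gradients or Hessian-vector products per unit of $\log(1/\epsilon)$. Here $g(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The first three rows assume $\kappa_{\mathsf L},\kappa_{\mathsf F}\ge2$. The remaining symbols are defined in §2 and §3.

| Regime | Products counted | Lower and upper bound |
|---|---|---|
| any $\nu\ge0$ | all | $\Theta\big(\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}\log(2+\nu/M_x)\big)$ |
| $\nu/M_x\to\infty$ | all, or $\partial_{yy}f$ only | $(1+o(1))\log(\nu/M_x)\big/\big(g(\kappa_{\mathsf L})g(\kappa_{\mathsf F})\big)$ |
| $(\mu_x+\nu)/M_x\to0$ | all | $(\frac12+o(1))\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}$ |
| $(\kappa_{\mathsf F}-1)e^h\le1$ | all | exactly $1/g(K_1)$ |
| $M_x+\nu\ge\kappa_{\mathsf F}(\mu_x+\nu)$ | $\partial_{yy}f$ only | exactly $1/g\big(\kappa_{\mathsf F}+(\kappa_{\mathsf F}-1)\nu/\mu_x\big)$ |

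Sequential zero-sum games underlie generative adversarial networks (GANs) and robust training. Their objectives are seldom convex-concave, so one looks for a *strict local minimax point*. At such a point the follower maximizes locally, and the leader locally minimizes the resulting value.

Zhang, Wu, Poupart and Yu (2020) introduced two methods for finding these points. Gradient-Descent-Newton (GDN) gives the follower a Newton step, and its local rate depends on $\kappa_{\mathsf L}$ alone. Complete Newton (CN) gives both players a Newton step and has a superlinear error bound. Both are implemented with conjugate gradients (CG), and the rates hold provided enough CG steps are taken. How many steps are enough, and can some other use of the same products do better?

Analyses of nested methods usually lose a logarithm in the inner loop. For strongly-convex-strongly-concave problems, such logarithms have been removed (Kovalev and Gasnikov, 2022; Podlipnova et al., 2026). We show that at a strict local minimax point one logarithm cannot be removed, and we find its coefficient. The closest lower bound we know, due to Wu et al. (2026), charges a logarithm once, for a badly initialized follower. Ours multiplies the entire cost, even when the follower starts at its best response.

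**Contributions.** We prove a lower bound for all randomized algorithms (Theorem 1) and match it with a variant of GDN (Theorem 2 and Corollary 3). In two parameter ranges we find the optimal rate exactly (Theorem 4). We also show that the exponent in the known error bound for CN cannot be improved (Theorem 5). Proofs are in Appendices A–D, and Appendix E credits the earlier ideas that we use.

**Notations.** We write $z=(x,y)$, $\mathtt D_{xx}f=\partial_{xx}f-\partial_{xy}f\,(\partial_{yy}f)^{-1}\partial_{yx}f$, and $s\vee t=\max\{s,t\}$. The Chebyshev polynomials are $T_k$. The decreasing function $g$ of Table 1 satisfies, for $\kappa>1$,
$$\cosh g(\kappa)=\frac{\kappa+1}{\kappa-1},\qquad \sinh^2\frac{g(\kappa)}2=\frac1{\kappa-1},\qquad g(\kappa)\ge\frac2{\sqrt\kappa}. \tag{1}$$
Also $g(\kappa)\le2.5/\sqrt\kappa$ for $\kappa\ge2$. Constants in $\Theta(\cdot)$ and $\Omega(\cdot)$ are absolute.

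## 2 Preliminaries

We study $\min_x\max_yf(x,y)$ near the following kind of solution.

**Definition 1 (strict local minimax; Evtushenko, 1974).** A stationary point $z^*$ is a strict local minimax point (SLmM) if $\partial_{yy}f(z^*)\prec0\prec\mathtt D_{xx}f(z^*)$.

The local model at an SLmM is a quadratic
$$f(x,y)=\tfrac12x^\top Ax+x^\top By-\tfrac12y^\top Cy-c^\top z,\qquad D:=\mathtt D_{xx}f=A+BC^{-1}B^\top .$$

**Assumption 1.** For given $0<\mu_x<M_x$, $0<\mu_y<M_y$ and $\nu\ge0$,
$$\mu_xI\preceq D\preceq M_xI,\qquad \mu_yI\preceq C\preceq M_yI,\qquad A\succeq-\nu I .$$

Let $\mathcal Q$ be the class of these quadratics, in all finite dimensions. Put $\kappa_{\mathsf L}=M_x/\mu_x$, $\kappa_{\mathsf F}=M_y/\mu_y$, $g_{\mathsf L}=g(\kappa_{\mathsf L})$, $g_{\mathsf F}=g(\kappa_{\mathsf F})$, and
$$a=\mu_x+\nu,\qquad b=M_x+\nu,\qquad h=g(b/a).$$
Then
$$e^h=\frac{(\sqrt a+\sqrt b)^2}{M_x-\mu_x},\qquad \cosh h=\frac{M_x+\mu_x+2\nu}{M_x-\mu_x}. \tag{2}$$

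**Example 1 (sensitive follower).** Let $f=\frac12x^\top Dx-\frac12(y-Rx)^\top C(y-Rx)$. The two condition numbers do not depend on $R$, and neither does the local rate of exact GDN. But $A=D-R^\top CR$. Thus $\nu$ is large when the best response moves quickly with the leader.

**Example 2 (GAN).** In the GAN example of Zhang et al. (2020), $\partial_{xx}f$ vanishes at the solution, so we may take $\nu=0$.

With $R=C^{-1}B^\top$, we measure errors in the norm
$$\|z\|_f^2=x^\top Dx+(y-Rx)^\top C(y-Rx).$$
If $\psi(x)=\max_yf(x,y)$, then $\frac12\|z-z^*\|_f^2=[\psi(x)-\psi(x^*)]+[\psi(x)-f(x,y)]$. This is the sum of the two players' suboptimalities. We translate the starting point to $z_0=0$.

**Definition 2 (complexity).** An algorithm knows the five parameters, the dimensions and $c=-\nabla f(0)$. It evaluates $\partial_xf$ or $\partial_yf$ at arbitrary points and outputs a point $\hat z$. All its choices are measurable functions of its input, a random seed and earlier answers. It has *budget* $T$ if it evaluates each partial gradient at most $T$ times.

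- $Q(\epsilon)$ is the least budget that ensures $\|\hat z-z^*\|_f\le\epsilon\|z_0-z^*\|_f$ with probability at least $2/3$ for every $f\in\mathcal Q$.
- $Q_{\mathsf F}(\epsilon)$ is the least number of products with $C$ that ensures the same when $A$ and $B$ are given in full.

We write $\mathcal C$ and $\mathcal C_{\mathsf F}$ for any limit points of $Q(\epsilon)/\log(1/\epsilon)$ and $Q_{\mathsf F}(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$.

Clearly $Q_{\mathsf F}\le Q$. A Hessian-vector product equals $\nabla f(z)+c$, so it uses one unit of budget. Hence the definition covers gradient methods as well as the Hessian-free implementations of GDN and CN.

## 3 The optimal cost and an accelerated Gradient-Descent-Newton method

We begin with the lower bound.

**Theorem 1 (lower bound).** *Let $\kappa_{\mathsf L}\ge2$ and*
$$\gamma=\min\Big\{g(\kappa_{\mathsf L}\kappa_{\mathsf F}),\ \frac{g_{\mathsf L}\,g_{\mathsf F}}h\Big\}.$$
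*For every algorithm with budget $T$ there is $f\in\mathcal Q$, with $\partial_yf(z_0)=0$, such that with probability at least $9/10$,*
$$\|\hat z-z^*\|_f\ge\tfrac1{41}\,e^{-\gamma T}\,\|z_0-z^*\|_f>0.$$

The dimension of $f$ grows with $T$, as it must for quadratics. Scaling $c$ brings $z_0$ arbitrarily close to $z^*$, so a good initialization does not help. Since $\gamma\to0$ as $\nu\to\infty$, no rate depending only on the condition numbers is possible, even for $\kappa_{\mathsf L}=\kappa_{\mathsf F}=2$.

**The algorithm.** Fix a number $p\ge1$ of inner steps. Define $\eta$ and a polynomial $P$ of degree $p-1$ by
$$\eta=\frac1{\sinh^2(pg_{\mathsf F}/2)},\qquad sP(s)=1+\frac\eta2\Big[1-T_p\Big(\frac{M_y+\mu_y-2s}{M_y-\mu_y}\Big)\Big].$$
The right side vanishes at $s=0$ and lies in $[1,1+\eta]$ on $[\mu_y,M_y]$. Thus $P(C)$ approximates $C^{-1}$ from above. One inexact GDN step is $G(x,y)=(x^+,y^+)$, where
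$$y^+=y+P(C)\,\partial_yf(x,y),\qquad x^+=x-\alpha\,\partial_xf(x,y^+). \tag{3}$$
Let $K=K_p$ be the unique root larger than $\kappa_{\mathsf L}$ of
$$(K-\kappa_{\mathsf L})(1-1/K)=\eta e^h(\kappa_{\mathsf L}-1). \tag{4}$$
In particular $K_p\le\kappa_{\mathsf L}(1+\eta e^h)$. Set
$$\sigma=\frac1K+\Big(1-\frac1K\Big)\frac{\sqrt a}{\sqrt a+\sqrt b},\qquad \Lambda=\frac{1+\eta}\sigma,\qquad \lambda=\frac\Lambda K,\qquad \alpha=\frac{\Lambda}{M_x+\eta b/(1-\sigma)} .$$
We apply Chebyshev acceleration to both players. With $\tilde G(z)=z+\frac2{\Lambda+\lambda}(G(z)-z)$, let $z_1=\tilde G(z_0)$ and
$$z_{t+1}=\tilde G(z_t)+\frac{\cosh((t-1)g(K))}{\cosh((t+1)g(K))}\big(\tilde G(z_t)-z_{t-1}\big). \tag{5}$$
The output $\hat z_t=(x_t,y_t^+)$ includes one last follower step.

**Theorem 2 (accelerated GD-Newton).** *For every $f\in\mathcal Q$, computing $\hat z_t$ takes $p(t+1)$ evaluations of $\partial_yf$ and $t$ evaluations of $\partial_xf$, and*
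$$\|\hat z_t-z^*\|_f\le2(1\vee\eta)\,e^{-t\,g(K_p)}\,\|z_0-z^*\|_f .$$
*Suppose instead that $f$ is twice continuously differentiable and that its Hessian at an SLmM $z^*$ satisfies Assumption 1. Replace each product $Cv$ in (3) by $\partial_yf(x,y)-\partial_yf(x,y+v)$, and use the norm of the quadratic model. Then for each $t$ the bound holds, with $3$ in place of $2$, for all $z_0$ in a neighborhood of $z^*$.*

Restarting therefore gives local linear convergence on smooth problems, at a rate per evaluation arbitrarily close to $e^{-g(K_p)/p}$.

**Corollary 3 (optimal cost).** *Let $\kappa_{\mathsf L},\kappa_{\mathsf F}\ge2$.*

1. *For $\epsilon\le1/50$, $\;Q(\epsilon)=\Theta\big(\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}\,\log(2+\nu/M_x)\log(1/\epsilon)\big)$.*
2. *As $\nu/M_x\to\infty$, both $\mathcal C$ and $\mathcal C_{\mathsf F}$ equal $(1+o(1))\log(\nu/M_x)/(g_{\mathsf L}g_{\mathsf F})$.*
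3. *As $(\mu_x+\nu)/M_x\to0$, $\;\mathcal C=(\frac12+o(1))\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}$.*
4. *For all $\nu\ge0$, $\;\mathcal C_{\mathsf F}=\Theta(h\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}})$.*

*The $o(1)$ terms are uniform in the remaining parameters.*

In two ranges we can identify the best linear rate exactly.

**Theorem 4 (exact rates).** *Let $K_{\mathsf F}=\kappa_{\mathsf F}+(\kappa_{\mathsf F}-1)\nu/\mu_x$. For fixed parameters and $\epsilon\to0$:*

1. *If $(\kappa_{\mathsf F}-1)e^h\le1$, then $Q(\epsilon)=\log(1/\epsilon)/g(K_1)+O(1)$.*
2. *If $b\ge\kappa_{\mathsf F}a$, then $Q_{\mathsf F}(\epsilon)=\log(1/\epsilon)/g(K_{\mathsf F})+O(1)$. The upper bound holds for all parameters.*

**Proof techniques.** For the lower bound, we join consecutive leader coordinates by a path of $N+1$ follower coordinates. Eliminating a path couples its two ends. It also adds a diagonal term that is $\cosh(Ng_{\mathsf F})$ times as large as the coupling. A negative $A$ cancels this term as long as $Ng_{\mathsf F}\le h$. The leader then faces the classical worst-case chain, but crossing each link costs about $h/g_{\mathsf F}$ queries.

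For the upper bound, the follower's overshoot makes (3) self-adjoint in a suitable inner product. The inner error then moves eigenvalues only along the real line, which acceleration tolerates.

### 3.1 Comparing with Newton-CG implementations

Suppose a Hessian-free Newton method reduces the error by a factor of $50$ on all of $\mathcal Q$ within a constant number of outer steps. By Corollary 3, some step needs $\Omega(\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}\log(2+\nu/M_x))$ products in the worst case. Warm starts and recycled Krylov spaces cannot avoid this. When $\nu\ge M_x$, part 4 shows that even full knowledge of $\partial_{xx}f$ and $\partial_{xy}f$ improves the asymptotic cost by at most a constant factor.

### 3.2 Comparing with gradient descent ascent

For $p=1$ we have $P=1/\mu_y$, and (3) is alternating gradient descent ascent with a long follower step. Since $K_1\le e^h\kappa_{\mathsf L}\kappa_{\mathsf F}$, its accelerated form has asymptotic cost of optimal order whenever $\kappa_{\mathsf L}\ge2$ and $\nu=O(M_x)$. This includes Example 2. Better approximations of the Newton step change the order of our upper bound only when $\nu\gg M_x$, where they replace $\sqrt{\nu/M_x}$ by its logarithm.

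## 4 Complete Newton with exact solves

Now let linear solves be free. CN is the iteration
$$x_{t+1}=x_t-\big((\mathtt D_{xx}f)^{-1}\partial_xf\big)(x_t,y_t),\qquad y_{t+1}=y_t-\big((\partial_{yy}f)^{-1}\partial_yf\big)(x_{t+1},y_t).$$
Zhang et al. (2020) bound its error by a multiple of $q^{2^{\lfloor(t-1)/2\rfloor}}$ with $q<1$, and call the rate quadratic. The exponent doubles only every second step. The following example shows that this is the true behavior.

**Theorem 5 (order of Complete Newton).** *Let $f(x,y)=\frac14x^2+(y-x)+\log(1-y+x)$ near its SLmM $z^*=0$. There are $c_0>0$ and an open set with $0$ in its closure such that, for every $z_1$ in this set, CN converges to $0$ and*
$$\|z_{2k}\|\ge c_0\|z_{2k-1}\|\quad(k\ge1),\qquad \|z_t\|\ge(c_0\|z_1\|)^{2^{\lfloor(t-1)/2\rfloor}}\quad(t\ge1).$$

Thus the worst-case R-order of CN is exactly $\sqrt2$, and the ratio of successive errors need not tend to zero.

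## 5 Conclusions

We determined the dimension-free cost of reaching a strict local minimax point of a quadratic from gradients and Hessian-vector products.

- Nonconvexity multiplies the cost $\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}\log(1/\epsilon)$ by a logarithm that no algorithm avoids.
- GDN attains this cost once its inner solve overshoots and both players are accelerated.

Outside the ranges of Theorem 4 and the two limits of Corollary 3, the exact constant remains open. Our upper bounds assume known parameters and exact arithmetic, and for nonquadratic functions they are local.

## A Proofs of the lower bounds

### A.1 From sparsity to arbitrary algorithms

Take a *base instance* $\bar f\in\mathcal Q$ with Hessian $\bar H$, linear term $\bar c$ and solution $\bar z=(\bar x,\bar y)$. Partition its coordinates into groups called *sites*.

We track a set $\mathcal S$ of *reached* sites. Initially it consists of the sites on which $\bar c$ is nonzero. An evaluation of $\partial_xf$ adds the site of every leader coordinate $i$ such that $\bar H_{ij}\ne0$ for some $j$ in a previously reached site. An evaluation of $\partial_yf$ does the same for follower coordinates $i$.

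**Lemma 1.** *Let $\mathcal U$ be a set of leader coordinates whose sites cannot be reached within budget $T$. For every algorithm with budget $T$, there is $f\in\mathcal Q$ with $\|z^*\|_f=\|\bar z\|_{\bar f}$ such that, with probability at least $9/10$,*
$$\|\hat x-x^*\|^2\ge\tfrac9{10}\sum_{j\in\mathcal U}\bar x_j^2 .$$
*If the follower part of $\bar c$ vanishes, so does that of $c$. If $\bar A$ and $\bar B$ do not couple different sites, the algorithm may also be given $A$ and $B$.*

*Proof.* Replace every coordinate by a vector in $\mathbb R^d$, and fix a unit vector $u\in\mathbb R^d$. Draw an independent Haar orthogonal matrix $U_\tau$ for each site $\tau$. Write $U_i$ for the matrix of the site containing $i$. Define $f$ by the blocks
$$H_{ij}=\bar H_{ij}U_iU_j^\top,\qquad c_i=\bar c_iU_iu .$$
This Hessian consists of $d$ copies of $\bar H$, with $x$ and $y$ rotated separately. Hence $f\in\mathcal Q$, $z_i^*=\bar z_iU_iu$, and $\|z^*\|_f=\|\bar z\|_{\bar f}$. If $\bar A$ and $\bar B$ do not couple different sites, then $A$ and $B$ are deterministic and reveal nothing.

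Fix the seed. We maintain a subspace $W\subset\mathbb R^d$, initially $\{0\}$. Put $W_\tau=W+\mathbb Ru$ for $\tau\in\mathcal S$, and $W_\tau=W$ otherwise. We keep a *record* of the restrictions $U_\tau|_{W_\tau}$. The initial record determines $c$.

We extend the record only by revealing the image or preimage of a vector determined by what has already been revealed. By induction and invariance of Haar measure, the $U_\tau$ remain conditionally independent. Each is uniform among the orthogonal matrices with its recorded restriction.

To *process* a known vector $v$ at site $\tau$, do nothing if $v\in U_\tau W_\tau$. Otherwise let $v'$ be its normalized component orthogonal to $U_\tau W_\tau$, and reveal $w=U_\tau^\top v'$. This vector is uniform on the unit sphere of $W_\tau^\perp$. Add $w$ to $W$ and reveal its image at every other site. Since $w$ is orthogonal to the old $W$, the quantity $\|\mathrm{proj}_Wu\|^2$ grows by $\langle w,u\rangle^2$. The conditional mean of this increment is at most $1/(d-\dim W_\tau)$.

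Given a query $z$, process all its blocks. Each $U_j^\top z_j$ is then known and lies in the subspace $W_\tau$ of its site. Next, update $\mathcal S$ and reveal $U_\tau u$ at the new sites. Block $i$ of the answer is
$$U_i\Big(\sum_j\bar H_{ij}U_j^\top z_j-\bar c_iu\Big).$$
By the update rule, the vector in parentheses lies in the subspace of the site of $i$. So the record determines the answer, and hence the next query.

Finally, process the output. At most $m=(2T+1)\dim\bar z$ vectors are processed in total. For large $d$,
$$\mathbb E\|\mathrm{proj}_Wu\|^2\le\frac m{d-m}\le\frac1{100}.$$
By Markov's inequality, $\|\mathrm{proj}_Wu\|^2\le1/10$ with probability at least $9/10$. For $j\in\mathcal U$ we have $U_j^\top\hat x_j\in W$, so on this event
$$\|\hat x_j-x_j^*\|^2\ge\mathrm{dist}(\bar x_ju,W)^2\ge\tfrac9{10}\bar x_j^2 .$$
Averaging over the seed and then fixing the rotations gives a single $f$. ∎

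### A.2 The tail of the solution

Our base instances have leader coordinates indexed by a long cycle $\mathbb Z_n$. Let $S$ be the cyclic shift, and put
$$\Delta=\tfrac12(I-S),\qquad \Gamma=\tfrac12(I+S),\qquad \Sigma=\Delta\Delta^\top=I-\Gamma\Gamma^\top .$$
These matrices and their transposes commute. The matrix $\Sigma$ couples only neighbors and has eigenvalues $\sin^2(\pi l/n)\in[0,1]$.

**Lemma 2.** *Suppose that for all large $n$ the base instance has $D=\phi(\Sigma)$, where*
$$\frac{\mu_x(1-\omega's)}{\phi(s)}=\omega+\frac{1-\omega}{1+(\kappa-1)s},\qquad\kappa>1,\quad0\le\omega\le\tfrac12,\quad0\le\omega'<1 .$$
*Let $\mathcal I$ be an arc of $\ell=\lceil\sqrt\kappa\rceil$ indices, and take $\bar c=((I-\omega'\Sigma)\mathbf 1_{\mathcal I},\,0)$. For each $k\ge1$ and all large $n$,*
$$\mu_x\sum_{\mathrm{dist}(j,\mathcal I)\ge k}\bar x_j^2\ \ge\ \tfrac1{43}\,e^{-2kg(\kappa)}\,\|\bar z\|_{\bar f}^2 .$$

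*Proof.* We have $\bar y=R\bar x$ and
$$\mu_x\bar x=\big[\omega I+(1-\omega)(I+(\kappa-1)\Sigma)^{-1}\big]\mathbf 1_{\mathcal I}.$$
The bracket and $I-\omega'\Sigma$ have norm at most $1$. Therefore $\|\bar z\|_{\bar f}^2=\bar x^\top(I-\omega'\Sigma)\mathbf 1_{\mathcal I}\le\ell/\mu_x$.

Put $q=e^{-g(\kappa)}$. The entries of $(I+(\kappa-1)\Sigma)^{-1}$ at distance $j$ are Riemann sums that converge, as $n\to\infty$, to the Poisson integral
$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos j\theta\,d\theta}{1+(\kappa-1)\sin^2(\theta/2)}=\frac{q^j}{\sqrt\kappa}.$$
So at each of the two indices at distance $j\ge1$ from $\mathcal I$, the entry of $\mu_x\bar x$ tends to
$$(1-\omega)\frac{q^j(1-q^\ell)}{\sqrt\kappa\,(1-q)}\ge\frac{1-e^{-2}}4\,q^j .$$
Here we used $\sqrt\kappa(1-q)\le2$ and $q^\ell\le e^{-2}$. Also
$$\frac1{1-q^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\ge\frac\ell4 .$$
By Fatou's lemma, the left side of the claim has lower limit at least $\frac{(1-e^{-2})^2}{32}q^{2k}\ell/\mu_x$. Finally, $(1-e^{-2})^2/32>1/43$. ∎

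We now combine the lemmas, using $\|z\|_f^2\ge\mu_x\|x\|^2$ and $\frac9{10}\cdot\frac1{43}>\frac1{49}$. If no leader coordinate at distance $k$ or more from $\mathcal I$ can be reached, then for some $f\in\mathcal Q$, with probability at least $9/10$,
$$\|\hat z-z^*\|_f\ge\tfrac17\,e^{-kg(\kappa)}\,\|z_0-z^*\|_f. \tag{6}$$

### A.3 Three hard instances

We drop the bars. Sites are single coordinates unless stated otherwise.

**Instance I (long follower paths).** Suppose $N=\lfloor h/g_{\mathsf F}\rfloor\ge1$. Let $J_0$ be the transition matrix of the simple random walk on the path $\{0,\dots,N\}$, with $(J_0)_{01}=(J_0)_{N,N-1}=1$. With $E=\mathrm{diag}(1,\sqrt2,\dots,\sqrt2,1)$, the matrix $J=EJ_0E^{-1}$ is symmetric and tridiagonal, with spectrum in $[-1,1]$. By (1),
$$C_0=\tfrac12(M_y-\mu_y)\big(\cosh(g_{\mathsf F})I-J\big)$$
has spectrum in $[\mu_y,M_y]$. Its Neumann series shows that $\rho:=(C_0^{-1})_{0N}>0$.

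All rows of $\cosh(g_{\mathsf F})I-J_0$ except the last annihilate the vector $v=(\cosh(ig_{\mathsf F}))_{i=0}^N$. So the last column of $C_0^{-1}$ is a multiple of $Ev$. Together with reflection symmetry, this gives
$$(C_0^{-1})_{00}=(C_0^{-1})_{NN}=\rho\cosh(Ng_{\mathsf F}).$$

Give each $j\in\mathbb Z_n$ a follower block $y_j\in\mathbb R^{N+1}$. Let $C$ be the direct sum of $n$ copies of $C_0$, and define
$$x^\top By=\sqrt{\frac{M_x-\mu_x}{4\rho}}\sum_j\big(x_jy_{j,0}-x_{j+1}y_{j,N}\big),$$
$$A=\Big[\frac{M_x+\mu_x}2-\frac{M_x-\mu_x}2\cosh(Ng_{\mathsf F})\Big]I .$$
Since $Ng_{\mathsf F}\le h$, (2) gives $A\succeq-\nu I$. Moreover,
$$x^\top BC^{-1}B^\top x=\frac{M_x-\mu_x}4\sum_j\big[\cosh(Ng_{\mathsf F})(x_j^2+x_{j+1}^2)-2x_jx_{j+1}\big].$$
Adding $A$ cancels the hyperbolic cosine and leaves $D=\mu_xI+(M_x-\mu_x)\Sigma$. So Assumption 1 holds, and Lemma 2 applies with $\kappa=\kappa_{\mathsf L}$ and $\omega=\omega'=0$.

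The graph of the Hessian is the cycle $\dots,x_j,y_{j,0},\dots,y_{j,N},x_{j+1},\dots$. Each evaluation of $\partial_yf$ reaches at most one new follower coordinate on each side of the arc. Hence (6) holds with
$$\kappa=\kappa_{\mathsf L},\qquad k=\lfloor T/(N+1)\rfloor+1\le Tg_{\mathsf F}/h+1. \tag{7}$$

For $Q_{\mathsf F}$, merge $y_{j-1,N}$, $x_j$ and $y_{j,0}$ into one site. Then $A$ and $B$ couple no two sites, and consecutive leader coordinates are $N$ sites apart. A product with $C$ is one evaluation of $\partial_yf$. So for algorithms that know $A$ and $B$ and use $T$ products, (6) holds with
$$\kappa=\kappa_{\mathsf L},\qquad k=\lfloor T/N\rfloor+1. \tag{8}$$

**Instance II (a convex-concave chain).** Take
$$A=\mu_xI,\qquad B=\sqrt{M_y(M_x-\mu_x)}\,\Delta,\qquad C=\mu_yI+(M_y-\mu_y)\Sigma .$$
Then $D=\phi(\Sigma)$ with
$$\phi(s)=\mu_x\frac{1+(\kappa_{\mathsf L}\kappa_{\mathsf F}-1)s}{1+(\kappa_{\mathsf F}-1)s}\in[\mu_x,M_x]\qquad(0\le s\le1).$$
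Lemma 2 applies with $\kappa=\kappa_{\mathsf L}\kappa_{\mathsf F}$, $\omega'=0$ and $\omega=(\kappa_{\mathsf F}-1)/(\kappa-1)\le1/\kappa_{\mathsf L}$, provided $\kappa_{\mathsf L}\ge2$.

Place the follower coordinates at the midpoints of the edges of $\mathbb Z_n$. Then $A$ is diagonal, $B$ couples points at distance $\frac12$, and $C$ couples points at distance at most $1$. By induction, after $t$ evaluations of $\partial_yf$ the reached follower coordinates are within $t-\frac12$ of $\mathcal I$, and the reached leader coordinates are within $t$. So (6) holds with
$$\kappa=\kappa_{\mathsf L}\kappa_{\mathsf F},\qquad k=T+1. \tag{9}$$

**Instance III (two follower eigenvalues).** Suppose $\zeta:=(\kappa_{\mathsf F}-1)e^h\le1$. Let $Y=[\,\Gamma\ \ \Delta\,]$, so that $YY^\top=I$. Take
$$A=-\nu I,\qquad B=\sqrt{M_y}\,[\,\sqrt a\,\Gamma\ \ \ {-\sqrt b}\,\Delta\,],\qquad C=\mu_yI+(M_y-\mu_y)Y^\top Y .$$
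Since $Y^\top Y$ is an orthogonal projection, $C$ has eigenvalues $\mu_y$ and $M_y$, and $M_yC^{-1}=\kappa_{\mathsf F}I-(\kappa_{\mathsf F}-1)Y^\top Y$. Using (2), we get $D=\phi(\Sigma)$ with
$$\begin{aligned}\phi(s)&=-\nu+\kappa_{\mathsf F}\,[a(1-s)+bs]-(\kappa_{\mathsf F}-1)\big[\sqrt a(1-s)-\sqrt b\,s\big]^2\\&=\mu_x+(M_x-\mu_x)\,[s+\zeta s(1-s)].\end{aligned}$$
As $\zeta\le1$, this increases from $\mu_x$ to $M_x$ on $[0,1]$. So Assumption 1 holds.

For $p=1$ we have $\eta=\kappa_{\mathsf F}-1$ by (1), and
$$\phi(s)=\mu_x\big(1+(K_1-1)s\big)(1-\omega's),\qquad\omega'=1-\kappa_{\mathsf L}/K_1 .$$
Indeed, the two sides agree at $s=0$ and $s=1$, and their leading coefficients agree by (4). Lemma 2 therefore applies with $\omega=0$. The geometry is that of Instance II, except that the linear term extends one step beyond $\mathcal I$. So (6) holds with
$$\kappa=K_1,\qquad k=T+2. \tag{10}$$

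### A.4 Proof of Theorem 1

If $\gamma=g(\kappa_{\mathsf L}\kappa_{\mathsf F})$, use (9). Otherwise $g_{\mathsf L}g_{\mathsf F}/h<g(\kappa_{\mathsf L}\kappa_{\mathsf F})<g_{\mathsf L}$, so $h>g_{\mathsf F}$ and we can use (7). In both cases $\kappa\ge2$, and (6) gives a relative error of at least $\frac17e^{-g(2)}e^{-\gamma T}$. Finally, $e^{-g(2)}=3-2\sqrt2>7/41$. ∎

## B Proof of Theorem 2

Translate so that $z^*=0$. Let $\Pi=CP(C)$. We use only that $\Pi$ is a function of $C$ with $I\preceq\Pi\preceq(1+\eta)I$. The output depends continuously on $\Pi$, so we may assume $\Pi\succ I$.

**Part I: symmetry.** Put $v=y-Rx$. Then $\partial_yf=-Cv$ and $\partial_xf=Dx+Bv$. Hence $z-G(z)=\mathcal Mz$, where
$$\mathcal Mz=\big(\alpha[Dx-B(\Pi-I)v],\ \Pi v\big).$$
Define the inner product $\langle z',z\rangle=\alpha^{-1}x'^\top x+y'^\top C(I-\Pi^{-1})y$. Since $Cv'=Cy'-B^\top x'$,
$$\langle z',\mathcal Mz\rangle=x'^\top Dx+v'^\top C(\Pi-I)v. \tag{11}$$
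So $\mathcal M$ is self-adjoint and positive definite, whatever the sign of $A$.

**Part II: the spectrum lies in $[\lambda,\Lambda]$.** By (2), (4) and the definition of $\sigma$,
$$K\mu_x-M_x=\frac{\eta(\sqrt a+\sqrt b)^2}{1-1/K}=\frac{\eta b}{1-\sigma}+\frac{\eta a}{\sigma-1/K}. \tag{12}$$
In particular $K-1\ge\eta(\sqrt a+\sqrt b)^2/\mu_x$. Since $a\ge\mu_x$, this gives
$$\sigma K-1=(K-1)\frac{\sqrt a}{\sqrt a+\sqrt b}>\eta,$$
which means $\lambda<1$.

In an orthonormal eigenbasis of $C$, let $\pi_i\in(1,1+\eta]$ be the eigenvalues of $\Pi$. Let $w_i$ and $r_i$ be the coordinates of $C^{1/2}y$ and $C^{1/2}Rx$. Then
$$\sum_ir_i^2=x^\top(D-A)x\le x^\top Dx+\nu\|x\|^2,$$
and for any $\theta>0$,
$$\langle z,(\mathcal M-\theta I)z\rangle=x^\top Dx-\frac\theta\alpha\|x\|^2+\sum_i(\pi_i-1)\Big[(w_i-r_i)^2-\frac\theta{\pi_i}w_i^2\Big].$$
As a function of $w_i$, the bracket has extreme value $\theta r_i^2/(\theta-\pi_i)$. This is a maximum if $\theta>\pi_i$ and a minimum if $\theta<\pi_i$.

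Take $\theta=\Lambda>1+\eta$. Then $\frac{(\pi_i-1)\Lambda}{\Lambda-\pi_i}\le\frac{\eta\Lambda}{\Lambda-1-\eta}=\frac\eta{1-\sigma}$. Therefore
$$\langle z,(\mathcal M-\Lambda I)z\rangle\le\Big[M_x-\frac\Lambda\alpha+\frac{\eta b}{1-\sigma}\Big]\|x\|^2=0 .$$

Take $\theta=\lambda<1$. Then
$$\frac{(\pi_i-1)\lambda}{\pi_i-\lambda}\le\vartheta:=\frac{\eta\lambda}{1+\eta-\lambda}=\frac{\eta/K}{\sigma-1/K}<1 .$$
Therefore
$$\langle z,(\mathcal M-\lambda I)z\rangle\ge(1-\vartheta)x^\top Dx-\Big(\frac\lambda\alpha+\vartheta\nu\Big)\|x\|^2\ge\Big[\mu_x-\frac\lambda\alpha-\vartheta a\Big]\|x\|^2=0,$$
where the last equality is (12) divided by $K$.

**Part III: acceleration.** The Chebyshev recurrence turns (5) into
$$z_t=\frac1{\cosh(tg(K))}\,T_t\Big(\frac{(\Lambda+\lambda)I-2\mathcal M}{\Lambda-\lambda}\Big)z_0 .$$
Let $V(z)=\langle z,\mathcal Mz\rangle$. Parts I and II give $V(z_t)\le4e^{-2tg(K)}V(z_0)$. By (11), $V(z_0)\le(1\vee\eta)\|z_0\|_f^2$. The last follower step replaces $v_t$ by $(I-\Pi)v_t$, so
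$$\|\hat z_t\|_f^2=x_t^\top Dx_t+v_t^\top C(\Pi-I)^2v_t\le(1\vee\eta)V(z_t).$$
These three inequalities prove the bound. Each follower step uses one gradient and $p-1$ products with $C$, which gives the stated count.

**Part IV: smooth functions.** Evaluate $P(C)\partial_yf$ by Horner's rule with the stated gradient differences. The map $z_0\mapsto\hat z_t$ is a finite composition of linear operations and gradient evaluations, so it is continuously differentiable near $z^*$. When $z_0=z^*$, every evaluation is made at $z^*$ and the output is $z^*$. By the chain rule, its Jacobian there is the corresponding linear map for the quadratic model. Parts I–III bound that map, and the remainder is $o(\|z_0-z^*\|)$. ∎

## C Proofs of Theorem 4 and Corollary 3

### C.1 Proof of Theorem 4

Part 1 follows from (10) and Theorem 2 with $p=1$.

For the lower bound in part 2, replace $M_x$ by $\kappa_{\mathsf F}a-\nu=K_{\mathsf F}\mu_x\le M_x$. This shrinks the class. The new parameters have leader condition number $K_{\mathsf F}$ and $h=g_{\mathsf F}$. So (8) applies with $N=1$.

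For the upper bound, let $H$ be the Hessian, and put
$$Z=[\,0\ \ (C-\mu_yI)^{1/2}\,],\qquad H_0=H+Z^\top Z=\begin{pmatrix}A&B\\B^\top&-\mu_yI\end{pmatrix}.$$
The algorithm knows $H_0$. It is invertible because $A+BB^\top/\mu_y\succeq D\succ0$. With $\mathcal N=H_0^{-1}H$, computing $\mathcal N(z-z^*)=H_0^{-1}\nabla f(z)$ takes one product with $C$.

The lower right block of $H^{-1}$ is $-C^{-1}+C^{-1}B^\top D^{-1}BC^{-1}$. Since $BC^{-1}B^\top=D-A\preceq(1+\nu/\mu_x)D$, we have $\|D^{-1/2}BC^{-1/2}\|^2\le1+\nu/\mu_x$. So this block lies between $-C^{-1}$ and $(\nu/\mu_x)C^{-1}$. Hence the symmetric matrix $F=I+ZH^{-1}Z^\top$ satisfies
$$\frac1{\kappa_{\mathsf F}}I\preceq F\preceq\Big[1+\Big(1-\frac1{\kappa_{\mathsf F}}\Big)\frac\nu{\mu_x}\Big]I=\frac{K_{\mathsf F}}{\kappa_{\mathsf F}}I .$$
From $\mathcal N^{-1}=I+H^{-1}Z^\top Z$ we get $Z\mathcal N=F^{-1}Z$. Thus $t$ Chebyshev steps for $\mathcal N$ on the interval $[\kappa_{\mathsf F}/K_{\mathsf F},\kappa_{\mathsf F}]$ give
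$$\|Z(z_t-z^*)\|\le2e^{-tg(K_{\mathsf F})}\|Z(z_0-z^*)\| .$$
Output $\hat z=z_t-H_0^{-1}\nabla f(z_t)$, for which $\hat z-z^*=H_0^{-1}Z^\top Z(z_t-z^*)$.

Finally, $\|B\|^2\le bM_y$. By block inversion, $\|H_0^{-1}\|$ is bounded in terms of the five parameters. So are $\|Z\|$ and the constants relating $\|\cdot\|_f$ to $\|\cdot\|$. The relative error after $t+1$ products is therefore $O(e^{-tg(K_{\mathsf F})})$, uniformly over $\mathcal Q$. ∎

### C.2 Proof of Corollary 3

By (2), $1+2\nu/M_x\le\cosh h\le3+4\nu/M_x$. So $1+h=\Theta(\log(2+\nu/M_x))$, and $h=\log(\nu/M_x)+O(1)$ when $\nu\ge M_x$.

For $\delta\ge1$, take $p=\lceil(h+2\delta)/g_{\mathsf F}\rceil$. Since $\sinh(h/2+\delta)\ge e^{h/2}\sinh\delta$,
$$\eta\le1,\qquad K_p\le\kappa_{\mathsf L}\big(1+1/\sinh^2\delta\big). \tag{13}$$

*Part 1.* Theorem 1 gives $Q(\epsilon)\ge\gamma^{-1}\log\frac1{41\epsilon}$, and $\gamma^{-1}=\Theta((1+h)\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}})$. For the upper bound take $\delta=1$. Then $p=O((1+h)\sqrt{\kappa_{\mathsf F}})$ and $K_p\le2\kappa_{\mathsf L}$, so $t=O(\sqrt{\kappa_{\mathsf L}}\log(1/\epsilon))$ steps suffice in Theorem 2.

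*Part 2.* By (8), both costs are at least $\lfloor h/g_{\mathsf F}\rfloor/g_{\mathsf L}$. By Theorem 2, both are at most $p/g(K_p)$. Take $\delta=\sqrt h$ in (13). As $g_{\mathsf F}\le g(2)$, both $p$ and $\lfloor h/g_{\mathsf F}\rfloor$ equal $(1+o(1))h/g_{\mathsf F}$. Also $K_p=(1+o(1))\kappa_{\mathsf L}$. The function $\sqrt\kappa\,g(\kappa)$ is at least $2$ and uniformly continuous in $\kappa^{-1/2}\in(0,2^{-1/2}]$. Hence $g(K_p)=(1+o(1))g_{\mathsf L}$ uniformly.

*Part 3.* Here $h\to0$ and $\kappa_{\mathsf L}\to\infty$. Theorems 1 and 2, with $p=1$, give
$$\frac1{g(\kappa_{\mathsf L}\kappa_{\mathsf F})}\le\mathcal C\le\frac1{g(K_1)}\le\frac12\sqrt{e^h\kappa_{\mathsf L}\kappa_{\mathsf F}} .$$
Both ends equal $(\frac12+o(1))\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}$.

*Part 4.* By (1) and $K_{\mathsf F}-1=(\kappa_{\mathsf F}-1)a/\mu_x$,
$$\sinh\frac{g(K_{\mathsf F})}2=\frac{\sinh(g_{\mathsf L}/2)\,\sinh(g_{\mathsf F}/2)}{\sinh(h/2)} .$$
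If $h\le2$, all four arguments are at most $1$, so $1/g(K_{\mathsf F})=\Theta(h/(g_{\mathsf L}g_{\mathsf F}))$.

The upper bound now follows from Theorem 4 when $h\le2$, and from part 1 when $h>2$. The lower bound follows from Theorem 4 when $h\le g_{\mathsf F}$, which is the condition $b\ge\kappa_{\mathsf F}a$ and implies $h<2$. When $h>g_{\mathsf F}$, it follows from (8) and $N\ge h/(2g_{\mathsf F})$. ∎

## D Proof of Theorem 5

Put $v=y-x$. Then
$$\partial_xf=\frac x2+\frac v{1-v},\qquad\partial_yf=-\frac v{1-v},\qquad\partial_{yy}f=-\frac1{(1-v)^2},\qquad\mathtt D_{xx}f=\frac12 .$$
So $0$ is an SLmM, $f$ is analytic near it, and one CN step is exactly
$$x^+=-\frac{2v}{1-v},\qquad v^+=(x+v-x^+)^2 .$$
Let $w=3+x/v$, and consider the open set $\mathcal O=\{0<v<\delta,\ |w|<7/2\}$. Uniformly on $\mathcal O$,
$$x^+=-2v+O(v^2),\qquad v^+=v^2\big(w^2+O(v)\big),$$
$$x^{++}=-2v^2\big(w^2+O(v)\big),\qquad v^{++}=4v^2\big(1+O(v)\big).$$
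Hence $w^{++}=3-w^2/2+O(v)$, which is within $O(v)$ of $[-25/8,3]$. For small $\delta$, two steps therefore map $\mathcal O$ into itself and at least halve $v$.

On $\mathcal O$ we have $\|z\|=\Theta(v)$, $\|z^+\|=\Theta(v)$ and $\|z^{++}\|=\Theta(v^2)$. So CN converges from every $z_1\in\mathcal O$, and for some $c_0\in(0,1]$,
$$\|z_{2k}\|\ge c_0\|z_{2k-1}\|,\qquad\|z_{2k+1}\|\ge c_0\|z_{2k-1}\|^2 .$$
By induction, $c_0\|z_{2k+1}\|\ge(c_0\|z_1\|)^{2^k}$ for all $k\ge0$. Both $\|z_{2k+1}\|$ and $\|z_{2k+2}\|$ are at least the left side. ∎

## E Related work

**Lower bounds.** Li et al. (2022) give nearly tight local rates at an SLmM for gradient descent ascent and extragradient. Those bounds concern these particular methods.

Zhang, Hong and Zhang (2022) treat strongly-convex-strongly-concave problems in terms of block smoothness constants. Instance II is a periodic chain of their type, and we do not claim the factor $\sqrt{\kappa_{\mathsf L}\kappa_{\mathsf F}}$ by itself as new.

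Inserting follower paths of length about $\sqrt{\kappa_{\mathsf F}}$ between leader coordinates is an idea of Li et al. (2021). Chen et al. (2026) extend it to bilevel problems. These results leave logarithmic factors open. Wu et al. (2026) use one longer path with a large source to obtain an additive logarithm of the initial follower gradient. Instance I lengthens every path and compensates with negative curvature, which leaves the total Hessian unchanged. This is what makes the logarithm multiplicative and gives its sharp coefficient.

Lemma 1 is a version of the random-rotation argument of Podlipnova et al. (2026, Appendix C.4), adapted to partial gradients and known blocks. Related reductions for matrix-vector algorithms appear in Chewi et al. (2024) and Dereziński et al. (2026).

**Upper bounds.** The overshooting preconditioner and the inner product of Appendix B are due to Bramble and Pasciak (1988), whose setting corresponds to $A\succeq0$. Zulehner (2002) gives further spectral estimates. Our analysis allows indefinite $A$, and Theorem 4 shows that the resulting rate can be optimal among all algorithms. Recurrence (5) is the Chebyshev semi-iteration (Golub and Varga, 1961). Chebyshev inner loops also appear in Salim et al. (2021), and Zhang et al. (2020) add momentum to exact GDN. The matrix $H_0$ of Appendix C is a constraint preconditioner in the spirit of Keller et al. (2000).

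**Two-step convergence.** Byrd (1985) and Yuan (1985) showed that reduced-Hessian methods for constrained minimization may be superlinear only over two steps. Theorem 5 exhibits the same phenomenon for CN.
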